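\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,mathrsfs,mathtools,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{A short proof of the non-minimal state construction for data-driven control of linear MIMO systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a minimal discrete-time LTI system of order $n$ and lag $\ell$, Alsalti, Lopez and M\"uller showed that the last $\ell$ inputs, together with $n$ suitably chosen entries of the last $\ell$ outputs, form a non-minimal state. The associated matrix of noise-free data has full row rank if the input is persistently exciting of order $\ell+n+1$, which makes state-feedback designs available for output feedback. In this note, we give a shorter proof under the same assumptions. The state property is read off from one change of coordinates. The rank property, originally obtained from the Fundamental Lemma, is proved from scratch: a linear relation in the data defines a scalar signal that obeys a homogeneous recursion and therefore vanishes on all trajectories starting from rest. This argument needs no Cayley--Hamilton theorem, no Kalman rank test and no computation with Markov parameters.
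\end{abstract}

\section{Introduction}
Many methods of direct data-driven control start from a matrix of input-state data that has full row rank, see, e.g., \cite{Persis20}. For a controllable linear time-invariant (LTI) system, the Fundamental Lemma \cite{Willems05} guarantees this rank once the input is persistently exciting of sufficient order. When only outputs are measured, it is natural to replace the state by a window of past inputs and outputs. With several outputs, however, such a window is in general redundant, and then no experiment yields full row rank.

Alsalti, Lopez and M\"uller \cite{Alsalti25} resolved this for multi-input multi-output (MIMO) systems by retaining only $n$ of the output entries in the window, where $n$ is the order of the system. Their main result \cite[Th.~4]{Alsalti25} identifies the shortened vector as a non-minimal state. Together with the accompanying rank property, it leads to a data-based description of all gains that stabilize this state \cite[Th.~5]{Alsalti25}. Related reductions, based on projections, were later used for linear quadratic control \cite{Xie25} and for synthesis from noisy data \cite{Kristovic26}. In contrast, \cite{Li26} removes the rank deficiency by augmenting the system.

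Both \cite{Alsalti25} and \cite{Xie25} obtain the rank of the data by citing the Fundamental Lemma, which is the hardest step of the argument. Besides its original behavioral proof \cite{Willems05}, that lemma has a state-space proof \cite{vanWaarde20}, a quantitative proof \cite{Berberich22} built on the work of Green and Moore \cite{Green86}, and a constructive proof for single-input systems \cite{Markovsky23}. For several inputs, the proofs in \cite{vanWaarde20,Berberich22} are the simplest we know, and we use them for comparison.

This note makes two contributions, both for minimal discrete-time systems and noise-free data. (i) We prove \cite[Th.~4]{Alsalti25} directly from the system equations, without first solving for the past state. (ii) We prove the rank property by a short argument that replaces both the rank computations of \cite{Alsalti25} and the earlier proofs of the Fundamental Lemma. The results themselves are due to \cite{Alsalti25,Willems05}; our contribution is the proof. The main theorem uses only linear algebra and the definition of controllability. Its application to stabilization also uses Lyapunov's stability criterion.

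Section~\ref{sec_prelim} fixes the setting, and Section~\ref{sec_existing} recalls the construction and its existing proofs. The new proof is in Section~\ref{sec_proof}. Section~\ref{sec_ex} works through an example, and Section~\ref{sec_conc} concludes.

\section{Notation \& Preliminaries}\label{sec_prelim}
We write $\col(\cdot)$ for vertical stacking, $\mathbb{Z}_{[a,b]}=\{a,\ldots,b\}$ and $v_{[a,b]}=\col(v_a,\ldots,v_b)$. The notation $P\succ0$ means that $P$ is symmetric and positive definite. Following \cite{Willems05}, we call $\{v_k\}_{k=a}^{b}$ \textit{persistently exciting} (PE) of order $L$ if the Hankel matrix
\[
\mathscr{H}_L(v)=\begin{bmatrix}v_{[a,a+L-1]}&\cdots&v_{[b-L+1,b]}\end{bmatrix}
\]
has full row rank. This implies PE of every lower order.

Throughout, the system is
\begin{equation}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\label{eqn_sys}
\end{equation}
with $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^m$ and $y_t\in\mathbb{R}^p$. It is \textit{controllable} if every state can be reached from the origin in finitely many steps, and \textit{minimal} if it is also observable. For $j\geq1$, let
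\begin{align*}
\mathscr{C}_j&=\begin{bmatrix}A^{j-1}B&\cdots&AB&B\end{bmatrix},\\
\mathscr{O}_j&=\col(C,CA,\ldots,CA^{j-1}),
\end{align*}
and let $\mathscr{T}_j\in\mathbb{R}^{pj\times mj}$ be the block lower triangular Toeplitz matrix with first block column $\col(D,CB,\ldots,CA^{j-2}B)$. Iterating \eqref{eqn_sys} gives
\begin{align}
y_{[t-j,t-1]}&=\mathscr{T}_ju_{[t-j,t-1]}+\mathscr{O}_jx_{t-j},\label{eqn_y}\\
x_t&=\mathscr{C}_ju_{[t-j,t-1]}+A^jx_{t-j}.\label{eqn_x}
\end{align}
The \textit{lag} $\ell$ of an observable system is the least $j$ with $\rank(\mathscr{O}_j)=n$. It satisfies $\ell\leq n$.

A trajectory \textit{starts from rest} if it is defined for all $t\in\mathbb{Z}$ and is zero for all sufficiently negative $t$. We use controllability only through the following consequence.
\begin{itemize}
\item[(R)] For any $t\in\mathbb{Z}$ and $L\geq1$, every vector in $\mathbb{R}^{mL+n}$ equals $\col(u_{[t,t+L-1]},x_t)$ for some trajectory that starts from rest.
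\end{itemize}
Indeed, the inputs before time $t$ can steer the origin to any $x_t$, and the inputs from time $t$ on are free.

\section{Existing proofs}\label{sec_existing}
We first recall the construction of \cite{Alsalti25}, in slightly more general form. Let \eqref{eqn_sys} be minimal. Fix a window length $h\geq\ell$ and a matrix $\Theta$ with $ph$ columns, and define
\begin{gather}
z_t\coloneqq\begin{bmatrix}u_{[t-h,t-1]}\\ \Theta y_{[t-h,t-1]}\end{bmatrix},\qquad
s_t\coloneqq\begin{bmatrix}u_{[t-h,t-1]}\\ x_{t-h}\end{bmatrix},\label{eqn_zs}\\
S\coloneqq\begin{bmatrix}I_{mh}&0\\ \Theta\mathscr{T}_h&\Theta\mathscr{O}_h\end{bmatrix}.\label{eqn_S}
\end{gather}
We call $\Theta$ \textit{admissible} if it has $n$ rows and $\Theta\mathscr{O}_h$ is invertible. Such matrices exist, since one can select $n$ independent rows of $\mathscr{O}_h$. In \cite{Alsalti25}, $h=\ell$ and $\Theta$ is such a row selection. The matrices denoted there by $\overline{\Theta}$, $\overline{\mathscr{O}}$ and $\overline{\mathscr{T}}$ are, by their definition, $\Theta$, $\Theta\mathscr{O}_\ell$ and $\Theta\mathscr{T}_\ell$.

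A noise-free trajectory $\{u_k^d,y_k^d\}_{k=-h}^{N-1}$ of \eqref{eqn_sys}, with arbitrary initial state, determines the data matrices
\begin{gather*}
U_0=\begin{bmatrix}u_0^d&\cdots&u_{N-1}^d\end{bmatrix},\\
Z_0=\begin{bmatrix}z_0^d&\cdots&z_{N-1}^d\end{bmatrix},\quad
Z_1=\begin{bmatrix}z_1^d&\cdots&z_{N}^d\end{bmatrix}.
\end{gather*}

The statement of \cite[Th.~4]{Alsalti25} is that $z_t=Ss_t$ and that $x_t=Tz_t$ for some $T$ of full row rank. It is proved there by solving \eqref{eqn_y} for $x_{t-\ell}$, assembling the map from $z_t$ to $s_t$, and inverting this map again. Full row rank of $\col(U_0,Z_0)$ is shown separately. The Fundamental Lemma gives the rank of an input-output Hankel matrix \cite[Lemma~1]{Alsalti25}, after which two permutations and a second factorization split its rows into independent and dependent ones.

To complete this argument, one must add a proof of the Fundamental Lemma. In \cite{vanWaarde20}, a left kernel vector of the input-state data is shifted to produce $n+1$ left kernel vectors of a deeper matrix. A dimension count and a first back substitution show that its input part is zero. The Cayley--Hamilton theorem, a second use of PE, a second back substitution and the Kalman rank test then show that its state part is zero.

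In \cite{Berberich22}, as in \cite{Green86}, the data is filtered with the characteristic polynomial of $A$, which leaves a matrix acting on inputs only. The work lies in showing that this matrix has full row rank. It is computed from the Markov parameters, factored into a triangular matrix and a matrix containing the controllability matrix, and extended by a Toeplitz block to cover longer input windows.

Both proofs thus keep track of explicit coefficients. As the next section shows, it is enough to know that these coefficients exist.

\section{An alternative proof}\label{sec_proof}
We begin with the rank statement of the Fundamental Lemma \cite[Cor.~2]{Willems05}. The idea is to evaluate a relation found in the data on \textit{other} trajectories, namely those that start from rest.

\begin{lemma}\label{lem_span}
Let \eqref{eqn_sys} be controllable, let $L\geq1$, and let $\{u_k^d,x_k^d\}_{k=0}^{M-1}$ be a trajectory whose input is PE of order $L+n$. Then the vectors $\col(u^d_{[k,k+L-1]},x_k^d)$, $k\in\mathbb{Z}_{[0,M-L]}$, span $\mathbb{R}^{mL+n}$.
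\end{lemma}
\begin{proof}
Let the row vector $\begin{bmatrix}\eta&\xi\end{bmatrix}$ annihilate all these vectors. Along any trajectory of \eqref{eqn_sys}, define the scalar signal
\[
w_t\coloneqq\eta u_{[t,t+L-1]}+\xi x_t.
\]
The $n+1$ rows $\xi,\xi A,\ldots,\xi A^n$ are linearly dependent, so $\sum_{i=0}^{q}a_i\xi A^i=0$ for some $q\leq n$ and scalars $a_i$ with $a_q=1$. By \eqref{eqn_x}, $w_{t+i}$ equals $\xi A^ix_t$ plus a fixed linear function of $u_{[t,t+L+i-1]}$. Hence there is a constant row $\beta$ such that, along every trajectory,
\begin{equation}
w_{t+q}+\sum_{i=0}^{q-1}a_iw_{t+i}=\beta u_{[t,t+L+n-1]}.\label{eqn_rec}
\end{equation}
Along the data, the left side is zero for all $t\in\mathbb{Z}_{[0,M-L-n]}$. Thus $\beta\mathscr{H}_{L+n}(u^d)=0$, and PE gives $\beta=0$.

Along a trajectory that starts from rest, $w_t=0$ for all sufficiently negative $t$. By \eqref{eqn_rec} with $\beta=0$ and induction, $w_t=0$ for all $t$. By (R), this forces $\begin{bmatrix}\eta&\xi\end{bmatrix}=0$.
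\end{proof}

\begin{remark}\label{rem_credit}
Shifting an annihilator of the data is the idea of \cite{Willems05,vanWaarde20}, and eliminating the state as in \eqref{eqn_rec} is that of \cite{Green86,Berberich22}. Zeros are also propagated through such a recursion in \cite{Green86}, in an argument aimed at the converse implication (see the appendix of \cite{Berberich22}). The simplification here is the last paragraph of the proof. It treats $\eta$ and $\xi$ together, for every $L$, without computing $\beta$.
\end{remark}

We can now prove the main result. Parts (i) and (ii) contain \cite[Th.~4]{Alsalti25}. Parts (iii) and (iv) are the state equation and the rank property on which the controller design in \cite{Alsalti25} rests.

\begin{theorem}\label{thm_main}
Let \eqref{eqn_sys} be minimal, let $h\geq\ell$, and let $\Theta$ be admissible. Then $S$ is invertible and the following hold.
\begin{itemize}
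\item[(i)] Along every trajectory, $z_t=Ss_t$.
\item[(ii)] Along every trajectory, $x_t=Tz_t$, where the matrix $T\coloneqq\begin{bmatrix}\mathscr{C}_h&A^h\end{bmatrix}S^{-1}$ has full row rank.
\item[(iii)] There is a controllable pair $(\overline{A},\overline{B})$ such that, along every trajectory,
\begin{equation}
z_{t+1}=\overline{A}z_t+\overline{B}u_t,\quad y_t=CTz_t+Du_t.\label{eqn_zsys}
\end{equation}
\item[(iv)] If $\{u_k^d\}_{k=-h}^{N-1}$ is PE of order $h+n+1$, then $\col(U_0,Z_0)$ has full row rank.
\end{itemize}
\end{theorem}
\begin{proof}
The matrix $S$ is block triangular with invertible diagonal blocks, and hence invertible.

(i) The upper block is trivial. The lower block is \eqref{eqn_y}, with $j=h$, multiplied by $\Theta$.

(ii) By \eqref{eqn_x} and (i), $x_t=\begin{bmatrix}\mathscr{C}_h&A^h\end{bmatrix}s_t=Tz_t$. By (R), $x_t$ takes every value in $\mathbb{R}^n$, so $T$ is onto.

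(iii) Since $x_{t-h+1}=Ax_{t-h}+Bu_{t-h}$, the vector $s_{t+1}$ is a fixed linear function of $s_t$ and $u_t$. With (i) and (ii), this gives \eqref{eqn_zsys}. Along trajectories that start from rest, $z_t=Ss_t$ is initially zero and, by (R), reaches every value. Hence $(\overline{A},\overline{B})$ is controllable.

(iv) By (i),
\begin{equation}
\begin{bmatrix}U_0\\ Z_0\end{bmatrix}=
\begin{bmatrix}I_m&0\\0&S\end{bmatrix}
\begin{bmatrix}u_0^d&\cdots&u_{N-1}^d\\ s_0^d&\cdots&s_{N-1}^d\end{bmatrix}.\label{eqn_fact}
\end{equation}
The left factor is invertible. Up to the order of their entries, the columns of the right factor are $\col(u^d_{[k-h,k]},x^d_{k-h})$, $k\in\mathbb{Z}_{[0,N-1]}$. This factor therefore has full row rank by Lemma~\ref{lem_span}, applied with $L=h+1$, $M=N+h$ and time shifted by $h$.
\end{proof}

The vector $s_t$ is the state of the plant preceded by an $h$-step input delay, and $z_t$ is that same state in coordinates that can be measured. It remains to find an admissible $\Theta$ without a model, and \eqref{eqn_fact} settles this as well.

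\begin{corollary}\label{cor_rank}
Let \eqref{eqn_sys} be minimal, let $h\geq\ell$, and let $\Theta$ be any matrix with $ph$ columns. Then
\begin{equation}
\rank\begin{bmatrix}U_0\\ Z_0\end{bmatrix}\leq m(h+1)+\rank(\Theta\mathscr{O}_h).\label{eqn_rank}
\end{equation}
If $u^d$ is PE of order $h+n+1$, then equality holds, and a matrix $\Theta$ with $n$ rows is admissible if and only if $Z_0$ has full row rank.
\end{corollary}
\begin{proof}
The proof of $z_t=Ss_t$ did not use admissibility, so \eqref{eqn_fact} still holds. Since $\rank(S)=mh+\rank(\Theta\mathscr{O}_h)$, we obtain \eqref{eqn_rank}. Under PE, the right factor in \eqref{eqn_fact} has full row rank. This gives equality in \eqref{eqn_rank} and $\rank(Z_0)=\rank(S)$, which implies the last claim.
\end{proof}

\begin{remark}\label{rem_comments}
\textbf{\textup{(I.)}} Take $\Theta=I_{ph}$. For $h=\ell$, the equality in \eqref{eqn_rank} is \cite[Lemma~1]{Alsalti25}, which is now a consequence rather than a step. For $h=n$, the rank is at most $m(n+1)+n$, while there are $m(n+1)+pn$ rows. Full row rank is thus impossible for $p>1$, which is \cite[Th.~3]{Alsalti25}.\\
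\textbf{\textup{(II.)}} Under PE of order $h+n+1$, the matrix $Z_0$ formed with $\Theta=I_{ph}$ has rank $mh+n$, and its $mh$ input rows are independent. Complete them to a basis of the row space with $n$ output rows. By Corollary~\ref{cor_rank}, the matrix selecting these rows is admissible. This justifies the procedure of \cite[Remark~2]{Alsalti25}.\\
\textbf{\textup{(III.)}} If only a bound $\tilde n\geq n$ is known, then $h=\tilde n$ and PE of order $2\tilde n+1$ satisfy our hypotheses. This covers \cite[Remark~3(III.)]{Alsalti25}.
\end{remark}

Finally, we derive the design result \cite[Th.~5]{Alsalti25}. The argument is that of \cite[Th.~3]{Persis20} and is included for completeness. It uses Lyapunov's criterion: a square matrix $F$ is Schur stable if and only if $P-FPF^\top\succ0$ for some $P\succ0$. By a Schur complement, these two inequalities are equivalent to
\begin{equation}
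\begin{bmatrix}P&FP\\ (FP)^\top&P\end{bmatrix}\succ0.\label{eqn_lyap}
\end{equation}

\begin{theorem}\label{thm_stab}
Let \eqref{eqn_sys} be minimal, let $h\geq\ell$, let $\Theta$ be admissible, and let $\{u_k^d\}_{k=-h}^{N-1}$ be PE of order $h+n+1$. The feedback $u_t=Kz_t$ stabilizes \eqref{eqn_zsys} if and only if $K=U_0\Gamma(Z_0\Gamma)^{-1}$ for some $\Gamma$ with
\begin{equation}
\begin{bmatrix}Z_0\Gamma&Z_1\Gamma\\ (Z_1\Gamma)^\top&Z_0\Gamma\end{bmatrix}\succ0.\label{eqn_lmi}
\end{equation}
In that case, the state $x_t$ of \eqref{eqn_sys} tends to zero in closed loop.
\end{theorem}
\begin{proof}
By \eqref{eqn_zsys}, $Z_1=\overline{A}Z_0+\overline{B}U_0$. Therefore, whenever
\begin{equation}
U_0\Gamma=KP,\qquad Z_0\Gamma=P,\label{eqn_param}
\end{equation}
inequality \eqref{eqn_lmi} coincides with \eqref{eqn_lyap} for $F=\overline{A}+\overline{B}K$. If $\Gamma$ solves \eqref{eqn_lmi}, then $P=Z_0\Gamma\succ0$ and $K=U_0\Gamma P^{-1}$ satisfy \eqref{eqn_param}, so $F$ is Schur stable. Conversely, if $F$ is Schur stable, choose $P$ satisfying \eqref{eqn_lyap}. By Theorem~\ref{thm_main}(iv), \eqref{eqn_param} has a solution $\Gamma$, and this $\Gamma$ has the required properties. The last claim follows from $x_t=Tz_t$.
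\end{proof}

\section{Example}\label{sec_ex}
The objects above can be computed by hand for the unstable minimal system with $D=0$ and
\[
A=\begin{bmatrix}0&1&0\\0&0&1\\2&0&0\end{bmatrix},\;
B=\begin{bmatrix}0\\0\\1\end{bmatrix},\;
C=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix}.
\]
Here $\ell=2$ and $p\ell=4>n$. Take $h=2$ and write $x_{t-2}=\col(a,b,c)$. Then
\begin{align*}
y_{[t-2,t-1]}&=\col(a,\;c,\;b,\;2a+u_{t-2}),\\
x_t&=\col(c,\;2a+u_{t-2},\;2b+u_{t-1}).
\end{align*}
Selecting the last three output entries is admissible and gives $z_t=\col(u_{t-2},u_{t-1},c,b,2a+u_{t-2})$, so that
\[
T=\begin{bmatrix}0&0&1&0&0\\0&0&0&0&1\\0&1&0&2&0\end{bmatrix}.
\]
This matrix has rank three, although $\mathscr{C}_2$ has rank two. Hence the use of (R) in Theorem~\ref{thm_main}(ii) cannot be replaced by full row rank of $\mathscr{C}_h$. That route, taken in \cite[Th.~3.3]{Xie25}, needs $h$ to be at least the controllability index.

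To illustrate Lemma~\ref{lem_span}, note that $A^3=2I_3$, so $w_{t+3}-2w_t$ depends on inputs only, whatever $\eta$ and $\xi$ are. If $w_t$ is the first entry of $x_t$, for instance, then $w_{t+3}-2w_t=u_t$. This signal cannot vanish throughout an experiment that is PE of order $L+3$.

\section{Discussion and Conclusions}\label{sec_conc}
We gave a self-contained proof of the non-minimal state construction of \cite{Alsalti25} and of its rank property, for minimal discrete-time systems, noise-free data and the original order of excitation. The proof rests on the identity $z_t=Ss_t$, the recursion \eqref{eqn_rec} and the observation (R). The last of these gives the rank of $T$, the controllability of \eqref{eqn_zsys} and the rank of the data.

The savings are of different sizes. Parts (i) and (ii) of Theorem~\ref{thm_main} were already elementary in \cite{Alsalti25}. There, we removed the reconstruction of $x_{t-\ell}$ and the inversion that undoes it, and kept the reason why $T$ is onto. The steering argument in part (iii) is used for the unreduced window in \cite[Lemma~3.6]{Xie25}. The main gain is in part (iv), where one linear dependence and one induction in time replace the coefficient computations of \cite{vanWaarde20,Berberich22}, and \eqref{eqn_fact} replaces the row splitting of \cite{Alsalti25}.

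Because $\beta$ is never computed, our argument gives no bound on singular values, unlike \cite{Berberich22}. Such bounds matter for noisy data, which \cite{Alsalti25} discusses informally and which we have not treated.

\end{document}
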